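# Optimal inspection schemes for smooth functionals under interval censoring

Claude

*Autonomous unpublished manuscript*

## Abstract

In the interval censoring model, the information lower bound for a smooth functional depends on the distribution of the inspection times. We minimize the bound over this distribution, fixing either the number of inspections per subject (at least two) or its expectation. We assume that the event time distribution function is continuous and strictly increasing on a bounded interval, and that the canonical gradient of the functional is continuous and piecewise strictly monotone. An optimal scheme then exists. In the interior of the interval, it has arbitrarily close inspections at the turning points of the gradient and nowhere else. If the gradient is monotone, as for the mean, the optimal scheme is unique: on a transformed time scale the inspections are equally spaced, with a uniform random start.

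For linear functionals the minimum is attained in two ways. The nonparametric maximum likelihood estimator (NPMLE) attains it under the optimal scheme, if the gradient is monotone with a derivative comparable to the event time density. If that density is continuous and positive, a two-stage procedure attains it without knowledge of the distribution, and no sequential procedure does better.

*AMS subject classifications.* 62K05, 62N01, 62G05, 62G20.

*Key words and phrases.* interval censoring, information lower bound, optimal design, systematic sampling, nonparametric maximum likelihood.

## 1 Introduction

Under interval censoring an event time $X$, with distribution function $F$ on $[0,M]$, is not seen. The subject is inspected at a few times, and one learns between which inspections the event took place. One inspection gives case 1, two inspections $U<V$ give case 2, and a random number gives the mixed case (Schick and Yu (2000)). Smooth functionals $K(F)$ can still be estimated at rate $\sqrt n$. The best asymptotic variance depends on the distribution $H$ of the inspection times. In the theory $H$ is a nuisance parameter, but in practice the investigator often chooses it.

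In case 1 the best choice is known. If $K(F)=\int c\,dF$, $k=c'$, and the inspection time has density $g$, the information bound is
$$\int \frac{k^2F(1-F)}{g}\,dx$$
(Groeneboom and Wellner (1992), Huang and Wellner (1995)). Jewell, van der Laan and Shiboski (2006) showed that it is minimal for $g$ proportional to $|k|\sqrt{F(1-F)}$.

In case 2 the bound is given only implicitly, by an integral equation, and the theory has two branches. Geskus and Groeneboom (1996, 1997) treat separated inspections, where $V-U$ stays away from zero. Geskus and Groeneboom (1999), referred to below as GG, treat the harder situation where $(U,V)$ has a positive density on the diagonal. Close inspections improve the attainable rate for $F(t_0)$ from $n^{1/3}$ to $(n\log n)^{1/3}$ (Groeneboom and Wellner (1992), Birgé (1999)). This suggests a question that we have not found in the literature. *Which $H$ minimizes the bound of GG, and does it use close inspections?*

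We answer it for continuous, strictly increasing $F$ and continuous, piecewise strictly monotone $c$.

- An optimal design has arbitrarily close inspections near an interior point if and only if $c$ changes direction there (Theorem 3.1). Thus no design satisfying the conditions of GG is optimal. For the variance, no separated design is optimal either.
- For monotone $c$ the optimal design is unique, and it is a systematic sample on a suitable time scale (Theorem 3.2). In case 2, $V$ is then an increasing function of $U$. Letting the number of inspections vary around an integer mean gains nothing.
- For monotone $c$ and a fixed number of inspections, the minimal asymptotic standard deviation is the length of a shortest curve in an explicit Riemannian metric. One extra equation, added to the integral equation of GG, characterizes the optimal design (Theorem 3.3).

Earlier work that we know on designs with several inspections is parametric; see Kulldorff (1961) and Malevich and Müller (2018). There a single deterministic schedule is optimized, whereas in the nonparametric model such a schedule does not even identify the mean. Randomly shifted grids are familiar as systematic samples (Madow (1949)) and as dithered quantizers (Akyol and Rose (2013)), where their form is imposed rather than derived. Ben Basat et al. (2024) optimize unbiased randomized quantizers numerically.

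We borrow several ideas. Our duality is an infinite-dimensional form of that of Elfving (1952). The midpoint rule and the quadrangle inequality come from quantization (Lloyd (1982), Wu (1991)). The non-crossing and calibration arguments are modelled on Aubry–Mather theory (Bangert (1988)).

In section 2 we specify the model and derive a formula for the smallest bound. Section 3 contains the main results. In section 4 we show, for linear functionals and under further conditions, that the smallest bound is attained. Section 5 treats the mean and the variance, and the appendix proves a lemma needed in sections 3 and 5. When $c$ has turning points, we determine the optimal design completely only for symmetric problems in case 2, and we prove nothing about the NPMLE.

## 2 The model; the smallest lower bound

### 2.1 The model; designs and information

We assume the following throughout.

**(M1)** $F$ is continuous and strictly increasing on $[0,M]$, with $F(0)=0$ and $F(M)=1$.

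**(M2)** The inspection times are independent of $X$. We observe these times and the interval between them that contains $X$.

**(F1)** $K$ is pathwise differentiable at $F$, with canonical gradient $c-\int c\,dF$. The function $c$ is continuous, and $[0,M]$ consists of finitely many intervals on which $c$ is alternately strictly increasing and strictly decreasing.

The division points in $(0,M)$ are the *turning points*. The mean has none. The variance, with $c(x)=(x-EX)^2$, has one.

Like GG, we pass to the scale $t=F(x)$. Let $\nu$ be the Stieltjes measure of $c\circ F^{-1}$. It is a finite signed measure on $[0,1]$ without atoms.

A *schedule* is a vector $\mathbf t=(t_1\le\dots\le t_N)$ in $[0,1]$, with $N\ge0$. Its *points* are the distinct $t_j$ in $(0,1)$. They cut $[0,1]$ into *cells*, and the *neighbours* $p<t<q$ of a point $t$ are the other ends of the two adjacent cells. A *design* is a probability measure on the space of schedules, which is a disjoint union of compact simplices. We let $\mathcal H$ denote one of two classes:

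- $\mathcal H_m$, the designs with $N=m$, where $m\ge2$ is an integer;
- $\mathcal H^b$, the designs with $EN\le b$, where $b\ge1$ is real.

Case 2 is $\mathcal H_2$. Both classes are convex and weakly compact.

All functions $\phi,\psi,\chi$ below are continuous on $[0,1]$ and vanish at $0$ and $1$. The Lipschitz functions of this kind form the class $\mathcal L$. For a given $\phi$ define
$$a(u,v)=\frac{\phi(v)-\phi(u)}{v-u},\qquad S(u,v)=(v-u)\,a(u,v)^2,$$
$$\mathcal E(\phi,\mathbf t)=\sum_{\text{cells }(u,v)}S(u,v),\qquad I(H,\phi)=\int\mathcal E(\phi,\mathbf t)\,dH(\mathbf t).$$
For a point $t$ with neighbours $p<t<q$, put $\beta(t)=\beta_\phi(t)=a(p,t)-a(t,q)$. Summation by parts identifies the bilinear form belonging to $\mathcal E$:
$$\sum_{\text{cells }(u,v)}a(u,v)\{\chi(v)-\chi(u)\}=\sum_{t\in\mathbf t}\beta(t)\chi(t). \tag{2.1}$$
The gain from inserting $t$ in the cell $(p,q)$ is
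$$S(p,t)+S(t,q)-S(p,q)=\frac{(t-p)(q-t)}{q-p}\,\beta(t)^2\ \ge\ 4d(t)^2, \tag{2.2}$$
where $d(t)$ is the vertical distance between $\phi(t)$ and the chord of $\phi$ over $[p,q]$.

For $\chi\in\mathcal L$, the path $F_s=F+s\chi(F)$ has Fisher information $I(H,\chi)$ at $s=0$, and the derivative of $K$ along it is $-\int\chi\,d\nu$. These paths give all bounded scores. The information bound is therefore
$$\sigma^2(H)=\sup_{\chi\in\mathcal L}\frac{(\int\chi\,d\nu)^2}{I(H,\chi)}=\sup_{\chi\in\mathcal L}\Big\{2\int\chi\,d\nu-I(H,\chi)\Big\}. \tag{2.3}$$
This is the squared norm of the canonical gradient in the observation space if that gradient exists, and is infinite otherwise (van der Vaart (1991)). A design is *optimal* if it minimizes $\sigma^2$ over $\mathcal H$.

### 2.2 The smallest lower bound

Let $e_N(\phi)$ be the supremum of $\mathcal E(\phi,\mathbf t)$ over schedules with $N$ entries, and define
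$$\|\phi\|^2=\sup_{H\in\mathcal H}I(H,\phi).$$
This is the supremum of $E\,e_N(\phi)$ over the admissible laws of $N$. In either class, any two given inspections can be made with probability $\frac12$. Hence
$$S(u,v)\le2\|\phi\|^2,\qquad 0\le u<v\le1. \tag{2.4}$$
So the ball $\mathcal C=\{\|\phi\|\le1\}$ is equicontinuous. By Fatou's lemma it is closed under uniform convergence. Therefore the maximum
$$\ell=\max_{\phi\in\mathcal C}\int\phi\,d\nu \tag{2.5}$$
exists, and it is positive because $\nu\ne0$.

**Lemma 2.1**

(i) *Replacing $\phi$ by its chord on an interval does not increase $\|\phi\|$.*

(ii) *Let $\|\phi\|<\infty$, and let $\phi_r\in\mathcal L$ interpolate $\phi$ linearly at the points $i/r$. Then $\|\phi_r\|\le\|\phi\|$, $\phi_r\to\phi$ uniformly, and $I(H,\phi_r-\phi)\to0$ for each $H\in\mathcal H$.*

**Proof:** *ad (i)* Let $\tilde\phi$ be the new function and $(p,q)$ the interval. Consider a point of a schedule that lies in $(p,q)$. Since $(x,y)\mapsto y^2/x$ is convex, $\mathcal E(\tilde\phi,\cdot)$ is convex in the position of this point, as long as it stays in $[p,q]$ and between its neighbours. So it can be moved to $p$, to $q$ or onto a neighbour without lowering $\mathcal E$. After finitely many moves no point is left in $(p,q)$, and then $\tilde\phi=\phi$ at all points. Thus $e_N(\tilde\phi)\le e_N(\phi)$ for every $N$.

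*ad (ii)* The first claim follows from (i), and the second is clear. For each schedule $\mathcal E(\phi_r-\phi,\mathbf t)\to0$, and by (2.4) this quantity is at most $8\|\phi\|^2(N+1)$. Dominated convergence gives the last claim. □

**Theorem 2.1**

(i) *An optimal design exists, and $\min_{H\in\mathcal H}\sigma^2(H)=\ell^2$.*

(ii) *If $\phi$ attains (2.5) and $H$ is optimal, then $I(H,\phi)=1$, and $\psi=\ell\phi$ satisfies*
$$\int\sum_{t\in\mathbf t}\beta_\psi(t)\chi(t)\,dH(\mathbf t)=\int\chi\,d\nu,\qquad\chi\in\mathcal L. \tag{2.6}$$

(iii) *Conversely, let $H\in\mathcal H$ and $\psi$ satisfy (2.6), with $I(H,\psi)=\|\psi\|^2<\infty$. Then $H$ is optimal, $\ell=\|\psi\|$, and $\psi/\ell$ attains (2.5).*

For a case 2 design with a density, (2.6) is the weak form of the integral equation (2.5) of GG, and $\psi\circ F$ is their integrated score function.

**Proof:** *ad (i)* For $\chi\in\mathcal L$ the function $\mathcal E(\chi,\cdot)$ is bounded and continuous. So $2\int\chi\,d\nu-I(H,\chi)$ is affine and continuous in $H$, which ranges over a compact convex set, and it is concave in $\chi$. The minimax theorem of Fan (1953) gives
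$$\min_H\sigma^2(H)=\sup_{\chi\in\mathcal L}\Big\{2\int\chi\,d\nu-\|\chi\|^2\Big\}.$$
By Lemma 2.1(ii), the right-hand side is $\ell^2$.

*ad (ii)* By the same lemma we may insert $\psi+s\chi$ in (2.3):
$$\ell^2\ge2\int(\psi+s\chi)\,d\nu-I(H,\psi+s\chi),\qquad s\in\mathbb R.$$
For $s=0$ this says that $I(H,\phi)\ge1$. Hence $I(H,\phi)=1$, and equality holds at $s=0$. The derivative in $s$ vanishes there, which by (2.1) is (2.6).

*ad (iii)* The Cauchy–Schwarz inequality in (2.6) gives $\sigma^2(H)\le\|\psi\|^2$. Letting $\chi$ run through the interpolants of $\psi$ gives $\int\psi\,d\nu=\|\psi\|^2$, so $\ell\ge\|\psi\|$. Now use (i). □

## 3 Structure of the optimal designs

### 3.1 Close inspections

Fix a function $\phi$ attaining (2.5) and an optimal design $H$. We first single out the schedules that $H$ can use.

In the class $\mathcal H_m$, call a schedule *tight* if $N=m$ and $\mathcal E(\phi,\mathbf t)=1$, and put $\lambda=e_m(\phi)-e_{m-1}(\phi)$.

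In the class $\mathcal H^b$, consider $y\mapsto\sup\{E\,e_N(\phi):EN\le y\}$. This function is concave and nondecreasing, is finite by (2.4), and equals $1$ at $b$. If $\lambda\ge0$ is a supergradient at $b$, then
$$\mathcal E(\phi,\mathbf t)\le1+\lambda(N-b)\quad\text{for all schedules.} \tag{3.1}$$
Here we call a schedule *tight* if equality holds.

Since $I(H,\phi)=1$, in both classes $H$-almost every schedule is tight. In $\mathcal H^b$ we also get $\lambda(EN-b)=0$. A tight schedule maximizes $\mathcal E(\phi,\cdot)$ among schedules with the same $N$, and deleting one of its entries lowers $\mathcal E$ by at least $\lambda$.

**Lemma 3.1** *In (i) and (iii), let $t$ be a point of a tight schedule, with neighbours $p<t<q$.*

(i) *With $\bar a=\frac12\{a(p,t)+a(t,q)\}$,*
$$\beta(t)\{\phi(x)-\phi(t)-\bar a(x-t)\}\le0,\qquad p<x<q. \tag{3.2}$$

(ii) *Let $J$ be an open interval on which $c\circ F^{-1}$ increases. With positive $H$-probability, $J$ contains a point with $\beta>0$, and $\phi$ is strictly concave on $J$. Where $c\circ F^{-1}$ decreases, the same holds with $\beta<0$ and $\phi$ strictly convex.*

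(iii) *We have $\lambda>0$. A tight schedule has $N$ distinct points, and*
$$\min(t-p,\,q-t)\,\beta(t)^2\ge\lambda. \tag{3.3}$$

**Proof:** *ad (i)* Moving $t$ to $x$ changes $\mathcal E$ by
$$2\beta(t)\{\phi(x)-\phi(t)-\bar a(x-t)\}+(x-p)\{a(p,x)-a(p,t)\}^2+(q-x)\{a(x,q)-a(t,q)\}^2. \tag{3.4}$$
This cannot be positive.

*ad (ii)* Take $\chi\ge0$ in (2.6), supported in $J$ and not identically zero. The right-hand side is positive, which proves the first claim.

If $\phi$ were not concave on $J$, it would lie strictly below a chord on some subinterval. Replacing it by that chord would increase $\int\phi\,d\nu$, and by Lemma 2.1 the result would still be in $\mathcal C$. So $\phi$ is concave on $J$.

Suppose that $\phi$ is affine, with slope $\alpha$, on an open subinterval. By the first claim, this subinterval contains a point $t$ of a tight schedule with $\beta(t)>0$. The expression (3.4) is nonpositive on both sides of $t$, so $\alpha=\bar a$. The two squares must then vanish near $t$, so $a(p,t)=\alpha=a(t,q)$. This contradicts $\beta(t)>0$. The decreasing case is symmetric.

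*ad (iii)* A schedule with $N-1$ entries misses one of the $N$ intervals $((i-1)/N,i/N)$. By (ii), $\phi$ has positive uniform distance from the affine functions on each of them. By (2.2), one more point therefore gains at least a fixed positive amount. So $e_N(\phi)>e_{N-1}(\phi)$ for all $N\ge1$.

This gives $\lambda>0$ in $\mathcal H_m$. In $\mathcal H^b$, $\lambda=0$ would make a tight schedule a maximizer of $\mathcal E$ over all $N$, which is impossible. Since deleting an entry costs at least $\lambda$, no entry is repeated or equal to $0$ or $1$, and (3.3) follows from (2.2). □

Call $x\in(0,M)$ a *contact point* of a design if, for every neighbourhood of $x$, there is positive probability that two inspections of the same subject fall in it.

**Theorem 3.1** *Assume (M1), (M2) and (F1). The contact points of every optimal design, in $\mathcal H_m$ or in $\mathcal H^b$, are exactly the turning points of $c$.*

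**Proof:** We work in the scale $t=F(x)$. Let $t_0\in(0,1)$ not be a turning point. By Lemma 3.1(ii), $\phi$ is Lipschitz on some interval $[t_0-2\delta,t_0+2\delta]$. Let $t<q$ be consecutive points of a tight schedule, both within $\delta$ of $t_0$, and let $p$ be the left neighbour of $t$. The slope $a(t,q)$ is bounded by the Lipschitz constant. So is $a(p,t)$, unless $t-p\ge\delta$, and in that case (2.4) bounds it. Hence $\beta(t)$ is bounded, and by (3.3) the distance $q-t$ is bounded below. So $t_0$ is not a contact point.

Now let $t_0$ be a turning point. Suppose that almost every schedule has at most one point in $J=(t_0-\delta,t_0+\delta)\subset(0,1)$. By Lemma 3.1(ii), there are tight schedules of this kind with points $t_n\to t_0$ at which $\beta>0$. The neighbours of $t_n$ lie outside $J$. So (3.2) gives
$$\phi(x)\le\phi(t_n)+\bar a_n(x-t_n),\qquad x\in J,$$
where the $\bar a_n$ are bounded by (2.4). Passing to a subsequence, we obtain a line through $(t_0,\phi(t_0))$ that lies above $\phi$ on $J$.

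Points with $\beta<0$, taken from the other side of $t_0$, give in the same way a line through $(t_0,\phi(t_0))$ that lies below $\phi$ on $J$. These two lines must coincide. So $\phi$ is affine on $J$, contradicting Lemma 3.1(ii). □

Under conditions (D2) and (D4) of GG every interior point is a contact point, so none of their designs is optimal. The theorem also applies to $\mathcal H^1$. For the variance, the best current status design is therefore beaten, at the same expected cost, by inspecting some subjects more than once and others not at all.

### 3.2 Monotone gradients

Replacing $c$ by $-c$ changes nothing, so we take $c$ increasing. An increasing homeomorphism $\Lambda:[0,1]\to[0,b]$ defines a *systematic design*, with schedule
$$\{\Lambda^{-1}(W+j):\ j=0,1,\dots,\ W+j<b\},\qquad W\sim\text{Uniform}(0,1). \tag{3.5}$$
In this design a point $t$ determines its neighbours,
$$t^-=\Lambda^{-1}\big((\Lambda(t)-1)\vee0\big),\qquad t^+=\Lambda^{-1}\big((\Lambda(t)+1)\wedge b\big).$$
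So $\beta(t)=a(t^-,t)-a(t,t^+)$ is a function of $t$ alone.

**Theorem 3.2** *Assume (M1), (M2) and (F1), with $c$ strictly increasing. For each $b\ge1$ the class $\mathcal H^b$ contains exactly one optimal design. It is systematic, its inspections are separated, and*
$$d\nu=\ell\,\beta\,d\Lambda. \tag{3.6}$$
*If $b=m\ge2$ is an integer, the same design is the only optimal design in $\mathcal H_m$.*

**Proof:** The proof has four steps.

I. *The intensity.* Let $H$ be optimal in $\mathcal H^b$, and let $\Lambda(A)$ be the expected number of points in $A$. By Lemma 3.1, $\phi$ is strictly concave, so every $\beta(t)$ is positive. Also $\Lambda$ has total mass $b$, since $\lambda>0$. Equation (2.6) is then an identity between positive measures on $(0,1)$, and it shows that $\Lambda$ and $\nu$ have the same null sets. So $\Lambda(t):=\Lambda([0,t])$ is continuous and strictly increasing.

II. *Tight schedules interlace.* For $p<u<v<q$, strict concavity gives
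$$S(p,v)+S(u,q)>S(p,q)+S(u,v). \tag{3.7}$$
Indeed, (3.7) says that inserting $v$ in $(p,q)$ gains more than inserting it in $(u,q)$. Both factors in (2.2) are larger in the first case.

Suppose that $u<v$ are consecutive points of a tight schedule $\mathbf s$, and that $(p,q)$ is a cell of a tight schedule $\mathbf t$ with $p<u<v<q$. Form one schedule from the points of $\mathbf t$ up to $p$ and those of $\mathbf s$ from $v$ on. Form another from the remaining points of both. The total number of points is unchanged, while by (3.7) the total of $\mathcal E$ has increased. This contradicts (3.1).

Two independent draws from $H$ almost surely have no common point, because $\Lambda$ has no atoms. Hence their points alternate.

III. *The design is systematic.* Let $N(t)$ and $N'(t)$ count the points up to $t$ in two independent draws. By II, almost surely the function $N-N'$ takes all its values in $\{0,1\}$, or all its values in $\{-1,0\}$.

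So $N(t)$ takes at most two adjacent values. Its mean is $\Lambda(t)$, which gives
$$N(t)=\lfloor\Lambda(t)\rfloor+1_{A_t},\qquad P(A_t)=\Lambda(t)-\lfloor\Lambda(t)\rfloor.$$
If $A_s\setminus A_t$ and $A_t\setminus A_s$ both had positive probability, then $N-N'$ would take both signs with positive probability. So the events $A_t$ are nested, up to null sets. Their joint law is therefore that of the events $\{W<P(A_t)\}$, and this is (3.5).

Equation (2.6) now becomes (3.6). Separation follows from the uniform continuity of $\Lambda$ and $F$.

IV. *Uniqueness.* Let $H_1$ and $H_2$ be optimal, with intensities $\Lambda_1$ and $\Lambda_2$. Since $\sigma^2$ is convex, their average is optimal, and hence systematic. Both designs live on the schedules of this average, so they share the function $\beta$. Then $\beta\,d\Lambda_1=\beta\,d\Lambda_2$ by (3.6), and $H_1=H_2$.

Finally, for $b=m$ the design (3.5) belongs to $\mathcal H_m\subset\mathcal H^m$. This proves the last statement. □

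It remains to identify $\Lambda$. We do so for $b=m$. Write
$$t_j(w)=\Lambda^{-1}(j-1+w),\qquad y_j(w)=c\big(F^{-1}(t_j(w))\big),\qquad 1\le j\le m.$$
As $w$ runs from $0$ to $1$, the schedule $\mathbf t(w)$ traces a curve along which each inspection ends where the next one started. If $\nu\ll\Lambda$, then $\dot y_j=(d\nu/d\Lambda)(t_j)$. We measure the curve in the metric given by the Brownian bridge covariance:
$$\operatorname{len}(\Lambda)=\int_0^1\Big\{\sum_{i,j}(t_i\wedge t_j-t_it_j)\,\dot y_i\dot y_j\Big\}^{1/2}dw. \tag{3.8}$$

**Theorem 3.3** *Under the conditions of Theorem 3.2, consider the class $\mathcal H_m$.*

(i) *$\ell$ is the minimum of $\operatorname{len}(\Lambda)$ over all $\Lambda$ with $\nu\ll\Lambda$. The optimal design attains this minimum.*

(ii) *The systematic design given by $\Lambda$ is optimal if and only if there is a strictly concave $\psi$, continuously differentiable on $(0,1)$, whose slopes $a$ satisfy*
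$$d\nu(t)=\{a(t^-,t)-a(t,t^+)\}\,d\Lambda(t),\qquad\psi'(t)=\tfrac12\{a(t^-,t)+a(t,t^+)\}. \tag{3.9}$$
*In that case $\ell^2=\int\psi\,d\nu$.*

The first equation in (3.9) is the integral equation of GG for this design. The second, the midpoint rule, is what optimality adds.

**Proof:** *ad (i)* Let $\Sigma=(t_i\wedge t_j-t_it_j)$ and $\boldsymbol\beta=(\beta(t_j))_j$. The kernel $s\wedge t-st$ is the Green function of $-d^2/dt^2$ on $[0,1]$. Applied to the linear interpolant of $\phi$, this gives $\Sigma\boldsymbol\beta=(\phi(t_j))_j$. By (2.1), $\boldsymbol\beta'\Sigma\boldsymbol\beta=\mathcal E(\phi,\mathbf t)\le1$. Hence
$$\ell=\int\phi\,d\nu=\int_0^1\boldsymbol\beta'\Sigma\dot{\mathbf y}\,dw\le\operatorname{len}(\Lambda).$$
For the optimal design, $\dot{\mathbf y}=\ell\boldsymbol\beta$ and $\mathcal E=1$ for almost all $w$, so equality holds.

*ad (ii)* If the design is optimal, take $\psi=\ell\phi$. The first equation is (2.6). By (3.2), the right-hand side of the second equation is a supergradient of $\psi$ on a dense set. It is also continuous on $(0,1)$, so it equals both one-sided derivatives of $\psi$ everywhere.

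Conversely, the midpoint rule and Lemma 6.1 give $I(H,\psi)=e_m(\psi)=\|\psi\|^2<\infty$. The first equation gives (2.6), and Theorem 2.1(iii) applies. □

## 4 Attainment of the smallest bound

In this section $K(F)=\int c\,dF$ is linear, and $F_0$ is the true distribution function. The objects $\nu,\ell,\phi,\Lambda$ refer to $F_0$.

### 4.1 The NPMLE

The theorems of Geskus and Groeneboom do not cover the optimal design. It is singular, its intensity vanishes at the ends of the interval, and its canonical gradient is unbounded.

**Theorem 4.1** *Let $F_0$ satisfy (M1) and let $c$ be continuous and strictly increasing. Suppose that $\nu$ has a Lebesgue density, namely $k/f_0$ in the original scale, that is bounded away from zero and infinity. If the schedules are drawn from the optimal design in $\mathcal H^b$, then the NPMLE $\hat F_n$ satisfies*
$$\sqrt n\,\{K(\hat F_n)-K(F_0)\}\xrightarrow{\mathcal D}N(0,\ell^2).$$

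**Proof:** Let $Z$ be the first number of the form $W+j$ that is at least $\Lambda(F_0(X))$. It determines the observation, and it is the sum of $\Lambda(F_0(X))$ and an independent uniform variable. So the model is one of uniform deconvolution; compare Groeneboom and Jongbloed (2025).

For a distribution function $G$ on $[0,M]$, put $\bar G=G\circ F_0^{-1}\circ\Lambda^{-1}$ on $(0,b)$. Extend it by $0$ for $z\le0$ and by $1$ for $z\ge b$. If $X\sim G$, then $Z$ has density
$$q_G(z)=\bar G(z)-\bar G(z-1),\qquad 0<z<b+1.$$
Write $q_0$ and $\hat q$ for the densities under $F_0$ and $\hat F_n$. Let $Q_0$ be the true and $Q_n$ the empirical law of $Z$, and put $h(G)^2=\int(\sqrt{q_G}-\sqrt{q_0})^2dz$.

I. *The design near the boundary, and the Hellinger rate.* For almost all small $t$, (3.3) and (2.4) show that $\beta(t)$ is of exact order $t^{-1/2}$. By (3.6),
$$C^{-1}\sqrt t\le d\Lambda/dt\le C\sqrt t \tag{4.1}$$
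near $0$, and similarly near $1$.

The functions $\{(q_G+q_0)/2\}^{1/2}$ are bounded, and they are monotone on $(0,1]$ and on $[b,b+1)$. On $(1,b)$ the density $q_0$ is bounded below by separation. There they are Lipschitz functions of $q_G$, which is a difference of two bounded monotone functions.

Uniformly bounded monotone functions have $L_2$ bracketing entropy $O(1/\epsilon)$, uniformly over probability measures (van der Vaart and Wellner (1996), Theorem 2.7.5). The same order therefore holds for our class. For this entropy, Theorem 7.4 of van de Geer (2000) gives
$$h(\hat F_n)=O_p(n^{-1/3}).$$

II. *An exact expansion.* Let $\tau=n^{-1/4}$. Obtain $\chi$ from $\phi$ by taking chords on $[0,\tau]$ and $[1-\tau,1]$. Then $\chi\in\mathcal C$ is concave, with Lipschitz constant at most $L=\sqrt{2/\tau}$.

Let $s_G(z)$ be the slope of $\chi$ between $\bar G(z-1)$ and $\bar G(z)$. If these coincide, take the right derivative, or the left derivative at $1$. Write $s_0$ and $\hat s$ for the cases $G=F_0$ and $G=\hat F_n$. Let $s_*$ be defined like $s_0$, with $\phi$ in place of $\chi$. Then $Q_0s_*=0$ and $Q_0s_*^2=I(H,\phi)=1$.

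Differentiating the likelihood along $\hat F_n+\epsilon\chi(\hat F_n)$ gives $Q_n\hat s=0$. Also $\int\hat s\,\hat q\,dz=0$, because the integrand is a difference of two translates of one function. Since $s_*(z)-s_*(z+1)=\beta(\Lambda^{-1}(z))$, equation (3.6) gives
$$K(\hat F_n)-K(F_0)=-\int(\hat F_n-F_0)\,dc=-\ell\int s_*(\hat q-q_0)\,dz.$$
Here $s_*$ is integrable by (2.4) and (4.1). Combining these relations,
$$\ell^{-1}\{K(\hat F_n)-K(F_0)\}=-Q_ns_*+R(\hat s-s_0)+R(s_0-s_*),$$
where
$$R(g)=\int g\,(\hat q-q_0)\,dz-(Q_n-Q_0)g.$$
We show that both remainders are $o_p(n^{-1/2})$. We will use the Cauchy–Schwarz bound
$$\Big|\int g\,(\hat q-q_0)\,dz\Big|\le\sqrt2\,h(\hat F_n)\Big\{\int g^2(\hat q+q_0)\,dz\Big\}^{1/2}. \tag{4.2}$$

III. *The first remainder.* Put $D=\bar G-\bar F_0$ and $\delta(z)=|D(z)|+|D(z-1)|$. We have
$$|s_Gq_G-s_0q_0|\le L\delta,\qquad |q_G-q_0|\le\delta,\qquad |s_G|,|s_0|\le L.$$
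It follows that $|s_G-s_0|(q_G+q_0)\le4L\delta$.

Outside $(1,b)$ we have $\delta=|q_G-q_0|$. On $(1,b)$, $q_0$ is bounded below and $D(z)=\sum_{j\ge0}(q_G-q_0)(z-j)$, a sum with boundedly many terms. Therefore
$$\int(s_G-s_0)^2(q_G+q_0)\,dz\le CL^2h(G)^2. \tag{4.3}$$
By (4.2), the integral in $R(\hat s-s_0)$ is $O_p(Ln^{-2/3})$.

Since $\chi$ is concave, every $s_G/L$ is a monotone function of $z$ with values in $[-1,1]$. By Lemma 3.4.2 of van der Vaart and Wellner (1996), a uniformly bounded class with bracketing entropy $O(1/\epsilon)$ and $L_2(Q_0)$-radius $O(n^{-1/3})$ satisfies
$$E\sup_g|(Q_n-Q_0)g|=O(n^{-2/3}).$$
We apply this to the functions $(s_G-s_0)/L$ with $h(G)\le Bn^{-1/3}$, for arbitrary fixed $B$, using (4.3). Altogether,
$$R(\hat s-s_0)=O_p(Ln^{-2/3})=O_p(n^{-13/24}).$$

IV. *The second remainder.* Let $\hat G=\hat F_n\circ F_0^{-1}$. If $\hat G(\tau)>8\tau$, then the cells $[0,t]$ with $\tau\le t\le2\tau$ give, by (4.1),
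$$h(\hat F_n)^2\ge2\tau\,\Lambda([\tau,2\tau])\ge C^{-1}n^{-5/8}.$$
By I, this event has probability tending to zero. The same argument applies near $1$.

The function $s_0-s_*$ vanishes unless the cell has an end in $(0,\tau)\cup(1-\tau,1)$. By (4.1), this set of $z$ has measure $O(\tau^{3/2})$. On it, $(s_0-s_*)^2\le8/q_0$ by (2.4). Moreover $q_0$ is bounded below there, except on the cells $[0,t]$ with $t<\tau$ and their counterparts near $1$. For those cells,
$$\int_0^\tau\frac{\hat G(t)}{t}\,d\Lambda(t)\le C\,\hat G(\tau)\,\tau^{1/2}=O_p(\tau^{3/2}).$$
Hence $\int(s_0-s_*)^2(\hat q+q_0)\,dz=O_p(\tau^{3/2})$, and the part involving $q_0$ is $O(\tau^{3/2})$. By (4.2) and Chebyshev's inequality,
$$R(s_0-s_*)=O_p(n^{-1/3}\tau^{3/4})=O_p(n^{-25/48}).$$
The central limit theorem for $Q_ns_*$ completes the proof. □

### 4.2 Unknown $F_0$

The optimal design depends on $F_0$. We now show that this costs nothing asymptotically. Turning points are allowed again.

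In a *sequential procedure*, the schedule of each subject is drawn from a design in $\mathcal H$ that may depend on the data of the earlier subjects. For an estimator $\hat K_n$ based on such a procedure, put
$$r_n(A)=\sup\Big\{n\,E_G(\hat K_n-K(G))^2:\ |dG/dF_0-1|\le A/\sqrt n\Big\}.$$
Part (i) below is in the spirit of the bounds of Armstrong (2022) for adaptive treatment assignment.

**Theorem 4.2** *Let $c$ satisfy (F1), and let $F_0$ have a continuous, strictly positive density on $[0,M]$.*

(i) *For all sequential procedures and estimators, $\lim_{A\to\infty}\liminf_n r_n(A)\ge\ell^2$.*

(ii) *There is a two-stage procedure, not depending on $F_0$, with $\limsup_n r_n(A)\le\ell^2$ for every $A$.*

**Proof:** *ad (i)* Take $\chi\in\mathcal L\cap\mathcal C$ with Lipschitz constant $L>0$, and let $F_s=F_0+s\chi(F_0)$ for $|s|\le\rho=A/(L\sqrt n)$. Then $K(F_s)=K(F_0)-s\int\chi\,d\nu$.

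The scores of successive subjects are martingale differences. Their conditional variances are at most $\|\chi\|^2/(1-L\rho)$, so the total information is at most $n/(1-L\rho)$. The prior on $[-\rho,\rho]$ with density proportional to $\cos^2(\pi s/(2\rho))$ has information $\pi^2/\rho^2$. The van Trees inequality (Gill and Levit (1995)) gives
$$r_n(A)\ge\frac{(\int\chi\,d\nu)^2}{(1-L\rho)^{-1}+\pi^2L^2/A^2}.$$
Let $n\to\infty$, then $A\to\infty$, and then let $\chi$ run through the interpolants of $\phi$.

*ad (ii)* Let $r=\lceil n^{1/8}\rceil$ and $x_i=iM/r$. For each $0<i<r$, inspect $\lceil\sqrt n\rceil$ subjects at $x_i$ only. Let $\hat p_i$ be the observed proportion of events, with $\hat p_0=0$ and $\hat p_r=1$. Let $\tilde F$ be piecewise linear, with masses proportional to $\max(\hat p_i-\hat p_{i-1},r^{-2})$ on the grid intervals.

By Hoeffding's inequality, $\max_i|\hat p_i-G(x_i)|\le r^{-3/2}$ outside an event of probability smaller than any power of $1/n$. Outside that event, $dG/d\tilde F\to1$ uniformly, and also uniformly over the $G$ in $r_n(A)$. On that event we still have $dG/d\tilde F\le Cr^2$.

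Let $\tilde\ell,\tilde\phi,\tilde H$ be given by Theorem 2.1 for $\tilde F$. Use $\tilde H$ for the remaining $n'=n-o(n)$ subjects. If subject $i$ has observed cell $(u_i,v_i]$, let $\tilde a_i$ be the slope of $\tilde\phi$ between $\tilde F(u_i)$ and $\tilde F(v_i)$. Put
$$\hat K_n=K(\tilde F)-\frac{\tilde\ell}{n'}\sum_i\tilde a_i .$$
Apply (2.6) with $\chi(t)=G(\tilde F^{-1}(t))-t$. This shows that $\hat K_n$ is unbiased for $K(G)$, given the first stage. Since $I(\tilde H,\tilde\phi)=1$, its conditional variance is at most $\tilde\ell^{\,2}\,\|dG/d\tilde F\|_\infty/n'$.

The ball $\mathcal C$ does not depend on the distribution function. So (2.4) and (2.5) give
$$|\tilde\ell-\ell|\le\big(2\|\tilde F-F_0\|_\infty\big)^{1/2}\int|dc|.$$
Taking expectations finishes the proof. □

## 5 Examples in case 2

### 5.1 The mean

Let $F$ be uniform on $[0,1]$ and $c(x)=x$. For $(U,V)$ uniform on the triangle, GG report the bound $0.1198987$. Without censoring the bound is $1/12$. We show that the optimum in $\mathcal H_2$ satisfies
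$$0.1024<\Big(\frac5{14}\sin\frac{\pi}{\sqrt8}\Big)^2\le\ell^2\le\Big(\frac{2+\pi}{16}\Big)^2<0.1033. \tag{5.1}$$
So the optimal design removes more than 45% of the variance due to censoring.

For the upper bound take $\Lambda(t)=2t$, that is, $V=U+\frac12$. By Theorem 3.3(i),
$$\ell\le\int_0^{1/2}\big(\tfrac14+2u-4u^2\big)^{1/2}du=\frac{2+\pi}{16}.$$

For the lower bound we construct a function that obeys the midpoint rule for this $\Lambda$. Write $u=\frac12\sin^2\alpha$ and $\zeta=\sqrt2(\alpha-\pi/4)$, where $0\le\alpha\le\pi/2$, and put
$$\psi(u)=\psi(1-u)=\frac{\sin2\alpha\,\cos\zeta}{2\sqrt2}+\frac{\sin^2\alpha\,\sin\zeta}{2}.$$
The slopes over the three cells of the schedule $(u,u+\frac12)$ are
$$\sqrt2\cot\alpha\cos\zeta+\sin\zeta,\qquad-\sin\zeta,\qquad-\sqrt2\tan\alpha\cos\zeta+\sin\zeta .$$
From these, $\mathcal E=1$. Differentiation gives $\psi'(u)=\cot\alpha\cos\zeta/\sqrt2$, which is the mean of the first two slopes. By symmetry the midpoint rule also holds at $u+\frac12$.

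The logarithmic derivative of $\cot\alpha\cos\zeta$ with respect to $\alpha$ is $-2/\sin2\alpha-\sqrt2\tan\zeta$. It is negative, because $\sin2\alpha=\cos(\sqrt2\zeta)\le\cos\zeta$. Also $\psi'(\frac12)=0$. So $\psi$ is strictly concave and continuously differentiable on $(0,1)$, and Lemma 6.1 gives $\|\psi\|=1$. Hence
$$\ell\ge\int_0^1\psi\,dt=\frac5{14}\sin\frac{\pi}{\sqrt8}.$$

### 5.2 The variance

Let $F$ and $c$ be symmetric about $M/2$, with $c$ strictly monotone on each half. After a change of sign, $c$ increases on the left half. Define
$$\phi(u)=-\phi(1-u)=\{u(\tfrac12-u)\}^{1/2},\qquad0\le u\le\tfrac12 .$$
Then $S(0,u)+S(u,\frac12)=\frac12$ for all $u\in(0,\frac12)$, and similarly on the right half.

Consider a schedule with one point in each open half. Inserting $\frac12$ raises $\mathcal E$ to $1$, and by (2.2) the gain is zero exactly when the schedule is symmetric. For two points $0<u<v<\frac12$, insert $\frac12$ and use (3.7) on $[0,\frac12]$:
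$$\mathcal E\le S(0,u)+S(u,v)+S(v,\tfrac12)<S(0,u)+S(u,\tfrac12)+S(0,v)+S(v,\tfrac12)=1 .$$
The right half is symmetric, and all remaining schedules have $\mathcal E\le\frac12$. So $\|\phi\|=1$, and $\mathcal E=1$ only for the schedules $(u,1-u)$. For these, $\beta(u)=-\beta(1-u)=1/(2\phi(u))$.

Theorem 2.1 now shows that there is exactly one optimal design. It has $V=M-U$, the law of $F(U)$ is proportional to $\phi\,d\nu$ on $(0,\frac12)$, and $\ell=2\int_0^{1/2}\phi\,d\nu$.

For the variance of the uniform distribution on $[0,1]$, this gives
$$2U\sim\text{Beta}(\tfrac32,\tfrac52),\qquad V=1-U,\qquad \ell^2=\pi^2/1024 .$$
The inspection intervals are now nested rather than interlaced. They shrink to the turning point, as Theorem 3.1 requires.

## 6 Appendix

**Lemma 6.1** *Let $m\ge2$, and let $\Lambda:[0,1]\to[0,m]$ be an increasing homeomorphism. Let $\psi$ be strictly concave and continuously differentiable on $(0,1)$, and suppose that it satisfies the second equation in (3.9). Then $\mathcal E(\psi,\mathbf t(w))=e_m(\psi)$ for all $w\in(0,1)$.*

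**Proof:** Here $a$, $S$ and $\beta$ refer to $\psi$. Let $\Psi$ be a primitive of $\psi'^2-\beta^2/4$ on $(0,1)$, and set $\Psi(0)=\Psi(1)=0$ by convention. Define
$$T(u,v)=S(u,v)-\Psi(v)+\Psi(u).$$
The sum of $T$ over the cells of any schedule is $\mathcal E$. By the midpoint rule,
$$\partial_vT(u,v)=\{a(v^-,v)-\psi'(v)\}^2-\{a(u,v)-\psi'(v)\}^2,\qquad v<1,$$
$$\partial_uT(u,v)=\{\psi'(u)-a(u,v)\}^2-\{\psi'(u)-a(u,u^+)\}^2,\qquad u>0.$$
By strict concavity, the first expression has the sign of $u-v^-$, and the second has the sign of $v-u^+$.

It follows that $T(0,v)$ equals a constant $T_0$ while $\Lambda(v)\le1$, and decreases afterwards. Likewise $T(u,1)$ is at most a constant $T_1$, with equality when $\Lambda(u)\ge m-1$.

Now let $0<u<v<1$. Both partial derivatives vanish on the monotone curve $\Lambda(v)-\Lambda(u)=1$, so $T$ equals a constant $T_*$ on it. If $\Lambda(v)-\Lambda(u)>1$, lowering $v$ to $u^+$ increases $T$. If $\Lambda(v)-\Lambda(u)<1$, lowering $u$ and raising $v$ increases $T$ until the curve is reached. This can be done inside $(0,1)$ because $m\ge2$. So $T(u,v)\le T_*$.

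Every schedule with $m$ distinct points therefore has
$$\mathcal E\le T_0+(m-1)T_*+T_1,$$
with equality for each $\mathbf t(w)$. By (2.2), schedules with fewer points do no better. □
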